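# Worst-Case Graphs for the Planted Spin Glass with an Ising Prior: An NP-Hard Phase and Arbitrary Replica Symmetry Breaking on the Nishimori Line

Claude

*Autonomous unpublished manuscript*

**Abstract.** A signal is drawn from the Ising model with coupling $\kappa$ on a graph, and each edge is observed through a binary symmetric channel of strength $\beta$. For random regular graphs, Dell'Abate and Budzynski reported cavity and numerical evidence that this Bayes-optimal problem can be glassy and hard. We ask how severe these effects can be when the model is kept and the graph is chosen freely. Let $d\ge3$, $\kappa<-\kappa_c=-\operatorname{atanh}\frac1{d-1}$ and $0<\beta_1<\beta_2\le\beta_*(\kappa)$, where $\beta_*(\kappa)>|\kappa|$ is explicit. We construct connected $d$-regular graphs of large girth on which weak recovery is impossible below $\beta_1$, possible but NP-hard under randomized reductions between $\beta_1$ and $\beta_2$, and polynomial above $\beta_2$. On other such graphs, the posterior between $\beta_1$ and $\beta_2$ has the overlap structure of any prescribed flip-symmetric spin system, up to a scale factor, although the overlap of the prior vanishes. For $\beta\le|\kappa|$ the condition on $\kappa$ is sharp: if $\kappa\ge-\kappa_c$, no class of graphs of maximum degree $d$ has a hard phase for weak recovery. Our graphs are designed, and we do not settle the random regular case.

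## I. Introduction

High-dimensional Bayesian inference is usually described by two rules. First, as the signal strength grows, a problem may pass from an impossible phase to an easy one through a hard phase, where the signal can be recovered but not efficiently. Second, a posterior built from the true prior and likelihood, that is, on the Nishimori line, has no static replica symmetry breaking (RSB) [2]. Both rules were developed mainly for signals with independent components, and the evidence for a hard phase normally rests on average-case conjectures or on restricted classes of algorithms.

Dell'Abate and Budzynski [1] examined these rules for a correlated signal. Their signal is an Ising configuration, and it is observed on the edges of the graph that defines the prior. On random cubic graphs their cavity computation gives a static RSB posterior only when the prior is already glassy, for $\kappa<\kappa_{\rm rsb}=-\operatorname{atanh}(1/\sqrt{d-1})$. Their Belief Propagation experiments suggest that this region is hard, and they find no hard phase elsewhere. They leave the nature of the glassy region open, and ask under which conditions a Bayes-optimal posterior can have static RSB.

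We keep their prior, their channel, and the requirement that the graph be regular and locally a tree. We then ask how far these effects can be pushed. The difficulty is that every interaction of the prior is observed, so any structure placed in the graph risks being exposed by the data.

Our starting point is that couplings and information decay at different rates along a path. A path of length $\ell$ transmits a coupling of order $|\tanh\kappa|^\ell$. It leaks information of order $\lambda^\ell$, where $\lambda$ is the quantity in the stability criterion $(d-1)\lambda=1$ of [1]. Below the curve $\beta_*(\kappa)$ on which $\lambda=|\tanh\kappa|$, many long paths can couple two regions strongly while revealing almost nothing about their relative orientation. This gives the first row of Table I. The other two rows are converses.

| Prior | Signal strength | Result |
|---|---|---|
| $\kappa<-\kappa_c$ | $0<\beta<\beta_*(\kappa)$ | On suitable $d$-regular graphs, weak recovery is possible but NP-hard. On others, the posterior has any prescribed flip-symmetric overlap structure, up to scale. |
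| $\lvert\kappa\rvert\le\kappa_c$ | $\beta\le\lvert\kappa\rvert$ | On all graphs of maximum degree $d$, the overlap vanishes and weak recovery is impossible. |
| $\kappa>\kappa_c$ | $\beta\le\kappa$ | On all graphs, weak recovery is polynomial whenever it is possible. |

*Table I. Summary of Theorems 1–3.*

Section II fixes the model and reviews earlier work. Section III states the theorems and describes the construction, and Section IV discusses their limits. Complete proofs are in the appendices.

## II. Set-up of the Problem

### A. Definition of the model

#### 1. Ising signal and edge observations

Let $G$ be a known graph with $N$ vertices. The signal $s\in\{\pm1\}^N$ and the observations $J\in\{\pm1\}^{E(G)}$ have the law
$$
P(s)\propto\prod_{uv\in E(G)}e^{\kappa s_us_v},\qquad
P(J\mid s)=\prod_{uv\in E(G)}\frac{e^{\beta J_{uv}s_us_v}}{2\cosh\beta},
\tag{1}
$$
with $\beta\ge0$. The posterior is the Ising model with couplings $\kappa+\beta J_{uv}$. Brackets $\langle\cdot\rangle$ denote the average over independent posterior samples $\sigma^1,\sigma^2,\dots$, and $\mathbb E$ denotes the average at fixed $G$.

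Put $p=|\tanh\kappa|$ and $\kappa_c=\operatorname{atanh}\frac1{d-1}$. For $J=\pm1$ define
$$
\theta(J)=\tanh(\kappa+\beta J),\qquad \pi(J)=\frac{\cosh(\kappa+\beta J)}{2\cosh\kappa\cosh\beta}.
$$
Then $\pi$ is a probability distribution, and for $x=\pm1$,
$$
e^{\kappa x}\,\frac{e^{\beta Jx}}{2\cosh\beta}=\cosh\kappa\;\pi(J)\,\bigl(1+\theta(J)x\bigr).
\tag{2}
$$
Under $\pi$, the variable $\theta$ has mean $\tanh\kappa$ and second moment
$$
\lambda(\beta)=1-\frac{(1-p^2)(1-\tanh^2\beta)}{1-p^2\tanh^2\beta}.
$$
This function increases strictly from $p^2$ to $1$. It equals $p$ at the value $\beta_*(\kappa)$ given by
$$
\tanh^2\beta_*(\kappa)=\frac{p}{1+p-p^2}.
\tag{3}
$$
For $\kappa\ne0$ the right-hand side exceeds $p^2$, so $\beta_*(\kappa)>|\kappa|$.

#### 2. Relation with previous works

For separable priors, decay of posterior correlations and concentration of overlaps are known in the presence of a small amount of side information [3, 4]. Apart from [1], evidence for RSB under Nishimori conditions comes from a cavity instability in epidemic inference [5]. Nishimori [6] also found a correlated disorder whose magnetization reproduces the overlap distribution of the Edwards–Anderson model. Theorem 2 below is unconditional, has independent noise on every edge, and allows the overlap structure to be chosen in advance.

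The closest hardness results have no observations. Building on Sly's gadget [7], Sly and Sun [8] and Galanis, Štefankovič and Vigoda [9] proved that approximating the antiferromagnetic partition function is NP-hard for $\kappa<-\kappa_c$. This does not imply that inference is hard, because the statistician also holds a noisy record of a true sample on every edge. Our blocks are a version of that gadget, whose key property is isolated in [10]. We give a separate proof because we also need large girth and a macroscopic magnetization. Posterior sampling has been proved hard for neural-network priors under a cryptographic assumption [11].

We borrow three further ideas. Simulating leaked observations without knowing the secret is the principle of leakage-resilient circuits [12]. Encoding a witness so that a weak approximation determines it goes back to [13]. Embedding circuits and general spin systems in pairwise Ising models is standard [14].

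On lattices, model (1) has been studied as a learning problem [15, 16]. With Gaussian observations it has a "higher Nishimori line", on which the first and second moments of posterior correlations agree [17]. Curve (3) imposes the analogous condition on a single edge of the binary channel.

### B. Bayesian estimators and weak recovery

Let $O(\sigma,\sigma')$ be the average of $\sigma_v\sigma'_v$ over all coordinates. Because of the global flip symmetry, we measure performance by
$$
M(G,\beta)=\sup_{\hat\sigma}\mathbb E\,O(s,\hat\sigma)^2,
$$
where $\hat\sigma(G,J)\in\{\pm1\}^N$ ranges over all estimators. Weak recovery is *possible* on a class of graphs if $M$ stays bounded away from zero, and *impossible* if $M\to0$. We have
$$
\mathbb E\langle O(\sigma^1,\sigma^2)^2\rangle\le M(G,\beta)\le\bigl(\mathbb E\langle O(\sigma^1,\sigma^2)^2\rangle\bigr)^{1/2}.
\tag{4}
$$
The lower bound is attained by a posterior sample. The upper bound is the Cauchy–Schwarz inequality applied to $N^{-2}\sum_{u,v}\mathbb E[\hat\sigma_u\hat\sigma_v\langle\sigma_u\sigma_v\rangle]$.

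Algorithms may be randomized. In statements about running time, the real parameters are fixed and computable to any precision in polynomial time. Our graphs carry labels that display how they were built, and all algorithms may use these labels.

## III. Results

### A. Phase diagram

In the first two theorems we fix
$$
d\ge3,\qquad g\ge3,\qquad \kappa<-\kappa_c,\qquad 0<\beta_1<\beta_2\le\beta_*(\kappa).
\tag{5}
$$
The graphs depend on these parameters but not on $\beta$.

**Theorem 1 (impossible, hard and easy phases).** *Assume (5). There are $c>0$ and an infinite class $\mathcal G$ of connected $d$-regular graphs of girth at least $g$ with the following properties. Limits are taken as $N\to\infty$, uniformly over $\mathcal G$.*

*(a) If $0\le\beta<\beta_1$, then $M(G,\beta)\to0$.*

*(b) If $\beta>\beta_1$, then $M(G,\beta)\ge c-o(1)$.*

*(c) If $\beta_1<\beta<\beta_2$, there is $\alpha>0$ such that, unless $\mathrm{NP}=\mathrm{RP}$, no polynomial-time estimator attains $\mathbb E\,O(s,\hat\sigma)^2\ge N^{-\alpha}$ on all large $G\in\mathcal G$.*

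*(d) If $\beta>\beta_2$, a polynomial-time estimator attains $\mathbb E\,O(s,\hat\sigma)^2\ge c-o(1)$.*

Only the graph is adversarial in (c). The signal and the noise are drawn from (1), and the estimator knows $\kappa$ and $\beta$.

**Theorem 2 (every overlap structure occurs).** *Assume (5). Let $(\nu_j)$ be any sequence of flip-symmetric probability measures on discrete cubes of any dimensions. There are $c>0$ and connected $d$-regular graphs $G_j$, of girth at least $g$ and size tending to infinity, with the following property. For each $\beta\in[0,\beta_2)$ there are numbers $q_j\in[0,1]$ such that, for any fixed number of replicas and any continuous $F$,*
$$
\mathbb E\,\Bigl|\bigl\langle F\bigl((O(\sigma^a,\sigma^b))_{a<b}\bigr)\bigr\rangle-\mathbb E_{w}F\bigl((q_j\,O(w^a,w^b))_{a<b}\bigr)\Bigr|\longrightarrow0,
\tag{6}
$$
*where the $w^a$ are independent samples from $\nu_j$. Moreover $q_j\to0$ if $\beta<\beta_1$, and $\liminf q_j\ge c$ if $\beta>\beta_1$.*

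For example, fix weights $x_1,x_2,\dots$ that sum to one, with $x_1>0$. Let $\nu_j$ give weight proportional to $x_i$ to the pair $\pm h_i$, where the $h_i$ are the rows of a Hadamard matrix of order $2^j$. For $\beta_1<\beta<\beta_2$, the posterior law of $O(\sigma^1,\sigma^2)/q_j$ converges in probability to
$$
\Bigl(1-\sum_ix_i^2\Bigr)\delta_0+\frac12\sum_ix_i^2\,(\delta_1+\delta_{-1}).
$$
With Poisson–Dirichlet weights, this is a condensed one-step RSB phase with inter-state overlap zero, positive intra-state overlap, and any Parisi parameter in $(0,1)$. One may instead take Sherrington–Kirkpatrick Gibbs measures, or measures that are not ultrametric. In every case, setting $\beta=0$ shows that the overlap of two samples from the prior tends to zero.

**Theorem 3 (converse).** *Let $d\ge3$ and $0\le\beta\le|\kappa|$.*

*(a) If $|\kappa|\le\kappa_c$, then $\mathbb E\langle O(\sigma^1,\sigma^2)^2\rangle$ and $M(G,\beta)$ tend to zero as $N\to\infty$, uniformly over graphs of maximum degree at most $d$.*

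*(b) If $\kappa>0$, a polynomial-time estimator attains $\mathbb E\,O(s,\hat\sigma)^2\ge M(G,\beta)^2-1/N$ on every graph.*

Since $\beta_*>|\kappa|$, Theorems 1 and 3 give a complete answer in the region $0<\beta\le|\kappa|$. Assuming $\mathrm{NP}\ne\mathrm{RP}$, some class of $d$-regular graphs has weak recovery possible but not polynomial **if and only if $\kappa<-\kappa_c$**.

For $d=3$, both hardness and static RSB thus start at $\kappa\simeq-0.549$, whereas the glassy region of [1] starts at $\kappa_{\rm rsb}\simeq-0.881$. At $\kappa=-1.2$ both can persist up to $\beta_*\simeq1.28$, compared with the value $\beta_{\rm rsb}=0.398$ reported there for random graphs. Curve (3) meets the stability curve $(d-1)\lambda=1$ of [1] exactly at $|\kappa|=\kappa_c$.

### B. A detailed picture of the construction

#### 1. Blocks and links

A *block* is a large bipartite graph. For $\kappa<-\kappa_c$ it orders in one of two staggered states and behaves as a single spin, its *phase*. A *link* between two blocks consists of $2k$ disjoint paths of length $\ell$.

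Each path contributes a coupling of order $\pm p^\ell$ between the phases, with a sign that we choose. It contributes information of order $\lambda(\beta)^\ell$ whatever the sign. If $k\approx\lambda(\beta_0)^{-\ell}$, the link hides the relative phase for $\beta<\beta_0$ and reveals it for $\beta>\beta_0$. If also $\lambda(\beta_0)\le p$, there are enough paths to produce a prescribed coupling. The coupling and the visibility of a link can therefore be set separately.

#### 2. Cores and satellites

We take $n$ blocks, the *cores*, and join each pair by a link that becomes visible at $\beta_2$. Their phases follow an Ising model of our choice. To each core we attach a much larger block, its *satellite*, by a link of zero coupling that becomes visible at $\beta_1$. Almost all vertices lie in satellites.

Below $\beta_1$ the satellites flip almost independently, and the overlap vanishes. Between $\beta_1$ and $\beta_2$ the data tie the satellites to their cores but say almost nothing about the core phases. The posterior then displays the chosen Ising model on a macroscopic scale. Above $\beta_2$ the data reveal all core phases up to a global sign.

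In the middle window, the observations can be simulated without sampling the core phases. This is what allows a reduction from a worst-case problem.

## IV. Discussion and Perspectives

The Nishimori conditions impose no restriction on the shape of the overlap distribution in model (1), beyond flip symmetry and a scale factor. This remains true with a homogeneous prior, a connected regular graph of large girth, and a noisy measurement on every edge. A macroscopically glassy prior is not needed either: in Theorem 2, increasing the signal strength through $\beta_1$ turns a vanishing overlap into static RSB. Similarly, no general argument based on regularity and girth can exclude a hard phase when $\kappa<-\kappa_c$ and $0<\beta<\beta_*$.

The results have three limits. First, our graphs have bottlenecks, so the theorems neither confirm nor refute the predictions of [1] for random regular graphs. Second, the computational difficulty is encoded in the graph, and our reduction never samples the signal. We make no claim about priors that can be sampled efficiently. Third, sharpness in $\kappa$ is proved only for $\beta\le|\kappa|$. Above $\beta_*$, a link of long paths with a coupling of order one reveals its relative phase, so this construction stops there. Whether other graphs remain hard beyond $\beta_*$ is open.

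## Appendix A: Construction of the blocks

Appendices A–D assume (5), so that $(d-1)p>1$. Constants may depend on the fixed parameters. Distances between laws are in total variation.

We use the following facts about the zero-field ferromagnet with coupling $|\kappa|$ and its random-cluster configuration $\omega$ [18].

- Given $\omega$, the clusters carry independent uniform spins.
- Given all other edges, an edge is open with probability at least $p$.
- The law of $\omega$ satisfies the FKG inequality, and it increases stochastically when more boundary vertices are wired together.
- If a set of spins is fixed to $+1$, the magnetization of a vertex is its probability of being connected to that set when the set is wired.

Zero-field ferromagnets, and hence $\omega$, can be sampled within distance $\delta$ in time polynomial in their size and $1/\delta$ [19].

**Lemma 1.** *There are constants $m\in(0,1)$ and $c_0,C>0$ with the following property. For all large $k$ and all $S\ge1$, a randomized algorithm running in time polynomial in $kS$ produces, with probability at least $1/2$, a connected bipartite graph $B$ of girth at least $g$, with sides $\chi_v=\pm1$ and $S\le|B|\le(kS)^C$, as follows.*

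*On each side, $k$ vertices (the ports) have degree $d-1$. All other vertices have degree $d$. The Ising sample $s$ on $B$ at coupling $\kappa$ can be coupled to a sign $z$ (the phase) so that $(s,z)$ and $(-s,-z)$ have the same law, and $Y=zs$ satisfies:*

*(i) for every assignment $\tau$ of the ports,*
$$
e^{-1/k}\le\frac{P(Y_{\rm ports}=\tau)}{\prod_{v\text{ port}}\frac12(1+m\chi_v\tau_v)}\le e^{1/k};
$$

*(ii) $\mathbb E\,|B|^{-1}\sum_v\chi_vY_v\ge c_0$;*

*(iii) $Y$ can be sampled within distance $\delta$ in time polynomial in $|B|$ and $1/\delta$.*

### 1. The graph

Let $f(x)=\tanh((d-1)\operatorname{atanh}(px))$ be the magnetization recursion on the $(d-1)$-ary tree. In the variable $\operatorname{atanh}x\ge0$ this map is increasing, bounded and strictly concave, with slope $(d-1)p>1$ at zero. It has a unique positive fixed point $m<1$, at which its slope is less than one.

Put $\eta=\eta_0/k^2$, with $\eta_0$ a small constant. Let $h$ be the least integer with $(d-1)^h\ge k^2$. The iterates of $f$ leave $0$ and approach $m$ geometrically. We can therefore choose $r=O(\ln k)$, with $r+h$ even, such that
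$$
f^r(p^h)\ge m-\eta,\qquad f^r(1)\le m+\eta.
\tag{A1}
$$

Let $g_0\ge g$ be a large constant, fixed below. A uniformly random $d$-regular graph has girth at least $g_0$ with probability bounded away from zero. With probability tending to one, its nontrivial eigenvalues have modulus at most $d/2+\sqrt{d-1}<d$ [20]. By rejection sampling and passing to the bipartite double cover, we obtain a $d$-regular bipartite graph $H=(V,E)$ of girth at least $g_0$ in which every set $A$ with $|A|\le|V|/2$ has at least $\Lambda|A|$ boundary edges. The constant $\Lambda>0$ depends only on $d$.

Let $D$ be a uniformly random ordered list of $k(d-1)^{r+h}$ distinct edges of $H$. We take $|V|$ at least $\max(S,|D|^3)$ and of that order. Delete the edges in $D$. On each side, use their endpoints, in order, as the leaves of $k$ new complete $(d-1)$-ary trees of depth $r+h$. The resulting graph is $B$, and the $2k$ roots are its ports. It has the required degrees and sides, and $|B|\le2|V|$.

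With probability $1-o(1)$, the edges of $D$ are at mutual distance at least $g_0$. In that case $B$ has girth at least $g_0$, because a cycle that enters a tree must join two distinct leaves within $H-D$.

In that case $H-D$ is also connected. Indeed, a component $A$ with $|A|\le|V|/2$ would have at least $\Lambda|A|$ boundary edges, all in $D$. Their endpoints in $A$ would have disjoint neighborhoods in $A$, each with at least $\lfloor g_0/3\rfloor$ vertices. This is impossible once $\lfloor g_0/3\rfloor>1/\Lambda$.

### 2. A cluster that reaches every tree

Call the subtrees of depth $h$ at the bottom of the new trees *bundles*. Call a subgraph of $H-D$ *good* if one of its clusters has at least $\mu|V|$ vertices and contains a leaf of every bundle. The constant $\mu$ is chosen below. Goodness is an increasing property.

We claim that, with probability $1-o(1)$ over $D$, Bernoulli percolation of parameter $p$ on $H-D$ is good except with probability $e^{-\Omega(k^2)}$. The proof uses sprinkling as in [21].

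Fix $p_1\in(\frac1{d-1},p)$ and $\delta>0$ such that $p_2=p(1-\delta)-p_1>0$. Give the edges of $H$ independent uniform labels in $[0,1]$. An edge is *red* if its label is at most $p_1$, *open* if its label is at most $p_1+p_2$, and *spare* if its label exceeds $1-\delta$.

Draw $D$ uniformly among the spare edges. If there are too few, which has probability $e^{-\Omega(|V|)}$, draw it among all edges and count this as a failure. By symmetry, $D$ is uniform. Given the spare edges, the other edges are open independently with probability $p$. It therefore suffices to show that the open subgraph is good except with probability $e^{-\Omega(k^2)}$, and then to apply Markov's inequality over $D$.

Let $\zeta>0$ be the survival probability of the branching process with offspring law $\mathrm{Bin}(d-1,p_1)$, and put $\mu=\delta\zeta/24$. Call a vertex *heavy* if its red cluster has at least $L$ vertices, where $L$ is a constant and $g_0>2L+2$. For an edge $e$ and an endpoint $u$, the probability that $e$ is spare and $u$ is heavy is at least $\delta\zeta$. This event depends only on labels within distance $L$ of $u$. By the bounded-differences inequality, except with probability $e^{-\Omega(|V|)}$, for each side there are at least $\delta\zeta|E|/2$ spare edges whose endpoint on that side is heavy.

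Now condition on the red edges. Split the heavy red clusters into two families, each covering at least $\mu|V|$ vertices. By expansion and Menger's theorem, the families are joined by at least $\Lambda\mu|V|$ edge-disjoint paths. Since $|E|=d|V|/2$, at least $\Lambda\mu|V|/2$ of these paths have length at most $d/(\Lambda\mu)$. The probability that none is open is at most
$$
\exp\bigl(-p_2^{\,d/(\Lambda\mu)}\Lambda\mu|V|/2\bigr).
$$
There are at most $2^{|V|/L}$ splits. Fix $L$ so that the union bound is $e^{-\Omega(|V|)}$, and then fix $g_0$.

If every such split is crossed by an open path, one open cluster contains all but $3\mu|V|$ heavy vertices. Otherwise the open clusters could be grouped greedily into an uncrossed split. For each side, this cluster contains the endpoint of at least
$$
\delta\zeta|E|/2-3\mu d|V|=\delta\zeta|E|/4
$$
spare edges. In particular it has at least $\mu|V|$ vertices. A given bundle misses it with probability at most $(1-\delta\zeta/4)^{k^2}$. The number of bundles is polynomial in $k$, so the claim follows.

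### 3. The phase and the ports

Fix $D$ with the properties above. The spins $\chi_vs_v$ form a ferromagnet on $B$. Let $\omega$ be its random-cluster configuration and $\omega_0$ the restriction of $\omega$ to $H-D$. Since $\omega_0$ dominates Bernoulli percolation of parameter $p$, it is good except with probability $e^{-\Omega(k^2)}$.

If $\omega_0$ is good, let $\mathcal C$ be the first cluster, in a fixed order, that witnesses this. Otherwise let $\mathcal C$ be the cluster of a fixed vertex. Define $z$ as the common value of $\chi_vs_v$ on $\mathcal C$. Given $\omega$, the variable $\chi_vY_v$ equals $1$ on the cluster containing $\mathcal C$, and is an independent uniform sign on each other cluster. This gives the flip symmetry, property (ii) with $c_0=\mu/4$, and property (iii).

For (i), condition on a good $\omega_0$. Let $A_j$ be the event that the $j$-th root is connected within its tree to a leaf in $\mathcal C$. Let $A_j'\supset A_j$ be the event that it is connected within its tree to some leaf.

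Given all edges outside this tree, the boundary condition wires at least the leaves in $\mathcal C$ and at most all the leaves. If the leaves in $\mathcal C$ are fixed to $+1$, the top of each bundle has magnetization at least $p^h$ within its bundle. Monotonicity and (A1) give
$$
m-\eta\le P(A_j\mid\text{outside})\le P(A_j'\mid\text{outside})\le m+\eta.
$$

Let $y_j=\chi_v\tau_v$ at the $j$-th root $v$, and set
$$
a_j=\mathbf 1_{A_j}\mathbf 1_{\{y_j=1\}}+\tfrac12\mathbf 1_{(A_j')^c},\qquad a_j'=a_j+\mathbf 1_{A_j'\setminus A_j}.
$$
Roots that reach no leaf lie in distinct clusters disjoint from $\mathcal C$. Hence
$$
\prod_ja_j\le P(Y_{\rm ports}=\tau\mid\omega)\le\prod_ja_j'.
$$
Each factor depends only on the edges of its own tree, and its conditional mean given all other edges is within $4\eta$ of $(1+my_j)/2$. Integrating the factors one at a time, the ratio in (i), conditionally on $\omega_0$, lies between the two numbers $(1\pm8\eta/(1-m))^{2k}$. For small $\eta_0$ these lie in $[e^{-1/(2k)},e^{1/(2k)}]$.

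Finally, the denominator in (i) is at least $((1-m)/2)^{2k}$. The event that $\omega_0$ is not good thus changes the ratio by $e^{O(k)-\Omega(k^2)}$. This proves Lemma 1. $\square$

## Appendix B: Embedding an Ising model behind the observations

### 1. The graphs

Write $\lambda=\lambda(\beta)$ and $\lambda_i=\lambda(\beta_i)$, so that $p^2<\lambda_1<\lambda_2\le p$. Let $n$ be large, and let
$$
\nu_K(z)\propto\exp\Bigl(\sum_{i<j}K_{ij}z_iz_j\Bigr),\qquad z\in\{\pm1\}^n,\quad |K_{ij}|\le n^3 .
$$
Choose an even integer $\ell$ with $p^\ell\le n^{-3}$ and $\ell\le(\ln n)^2$. Choose an even integer $k_1$ and an integer $k_2$ with
$$
\lambda_1^{-\ell}\le k_1\le2\lambda_1^{-\ell},\qquad n^4\lambda_2^{-\ell}\le k_2\le2n^4\lambda_2^{-\ell}.
$$
Both are at least $n^3$.

A *link of width $k$* between two blocks consists of $k$ pairs of new paths of length $\ell$. Each pair uses one port on each side of each block, and no port is used twice. The sign of a path $\gamma$ with endpoints $u,v$ is $\chi_\gamma=\chi_u\chi_v$. The two paths of a pair have the same sign, which we are free to choose. Define the *coupling* of the link as
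$$
\operatorname{atanh}(m^2p^\ell)\sum_\gamma\chi_\gamma .
$$

The graph $G(K,\ell)$ is assembled as follows.

- The cores are $n$ copies of a block with $k_1+(n-1)k_2$ ports per side.
- Cores $i$ and $j$ are joined by a link of width $k_2$, whose coupling $\tilde K_{ij}$ is within $O(p^\ell)$ of $K_{ij}$. This is possible because $k_2p^\ell\ge n^4$. It is here that we use $\beta_2\le\beta_*$.
- The satellites are $n$ copies of a block with $k_1$ ports per side. Each has at least as many vertices as the whole graph outside the satellites.
- Satellite $i$ is joined to core $i$ by a link of width $k_1$ and coupling zero. The wiring is the same for all $i$.

It remains to raise the degree of the interior path vertices from $2$ to $d$. Take a fixed $d$-regular graph of girth at least $g+1$ and a vertex $o$ in it. Replace two edges $ou,ov$ by the edge $uv$, and keep the component of $o$. This component has girth at least $g$, and $o$ has degree $d-2$ in it. Glue a copy at $o$ to each interior path vertex.

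In zero field, the spins of such a copy relative to its cut vertex, together with its observations, are independent of everything else. They can be sampled directly, and we omit them from the analysis.

The resulting graph is connected and $d$-regular, with girth at least $g$. A fraction $1-O(1/n)$ of its vertices lie in satellites. Lemma 1 lets us build it with $N\le e^{C_1\ell}$ for a constant $C_1$, and we impose this bound. Then $N\to\infty$ if and only if $n\to\infty$.

### 2. The joint law of phases and observations

Given the signal, draw a phase $z_B$ in each block from its conditional law in Lemma 1, and put $Y_B=z_Bs|_B$. The observations $J_B$ inside $B$ depend on the signal only through $Y_B$. For a path $\gamma$ from $u\in B$ to $v\in B'$, set
$$
\Theta_\gamma=\prod_{e\in\gamma}\theta(J_e),\qquad W_\gamma=Y_uY_v\Theta_\gamma,\qquad y_\gamma=z_Bz_{B'}.
$$
Use (2) and sum over the interior spins of the paths. The joint law of the phases, $Y$ and $J$ is proportional to
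$$
\prod_BP_B(Y_B,J_B)\;\prod_\gamma\Bigl[(1+y_\gamma W_\gamma)\prod_{e\in\gamma}\pi(J_e)\Bigr],
\tag{B1}
$$
where $P_B$ refers to the isolated block.

Reweight each $P_B$ so that its ports have exactly the product law in Lemma 1(i), keeping the conditional law given the ports. This changes (B1) by a factor $e^{O(n^{-2})}$. Call the result the *ideal law*. It is within $O(n^{-2})$ of the true law, so we may use it to compute expectations of bounded quantities.

The *data* of a path are $(Y_u,Y_v,(J_e)_{e\in\gamma})$. Their *reference law* makes them independent, with $\mathbb EY_u=m\chi_u$, $\mathbb EY_v=m\chi_v$ and $J_e\sim\pi$. Since $\ell$ is even, this law gives
$$
\mathbb E\Theta_\gamma=p^\ell,\qquad \mathbb EW_\gamma=\chi_\gamma m^2p^\ell,\qquad \mathbb E\Theta_\gamma^2=\mathbb EW_\gamma^2=\lambda^\ell .
$$

Let $z_i$ be the phase of core $i$, and write the phase of satellite $i$ as $z_i\xi_i$. Integrating (B1) shows that the ideal law is generated in three steps.

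1. Draw $z\sim\nu_{\tilde K}$ and independent uniform signs $\xi_i$. The law $\nu_{\tilde K}$ is within $O(n^2p^\ell)=O(1/n)$ of $\nu_K$.
2. Draw the data of the paths independently, with densities
$$
\frac{1+y_\gamma W_\gamma}{1+y_\gamma\chi_\gamma m^2p^\ell}
\tag{B2}
$$
relative to their reference laws.
3. Complete each $(Y_B,J_B)$ independently, given its port values.

On satellite $i$ the signal is
$$
s_v=z_iX_v,\qquad X_v=\xi_iY_v .
\tag{B3}
$$

### 3. What a link reveals

**Lemma 2.** *Consider a link of width $k$ under the ideal law. Let $Q_y$ be the law of its data given the relative phase $y=\pm1$, and let $Q_0$ be the product of the reference laws.*

*(i) The distance between $Q_y$ and $Q_0$ is at most $2(k\lambda^\ell)^{1/2}$. For the port values alone, it is at most $2(kp^{2\ell})^{1/2}$.*

*(ii) For fixed $\beta>0$, the estimator $\hat y=\operatorname{sign}\sum_\gamma\chi_\gamma(\Theta_\gamma-p^\ell)$, which uses only $J$, differs from $y$ with probability $O(1/(k\lambda^\ell))$.*

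*Proof.* By (B2), the $\chi^2$-divergence for one path is at most $\lambda^\ell/(1-p^\ell)^2\le4\lambda^\ell$. The relative entropy of the $2k$ paths is thus at most $8k\lambda^\ell$, and Pinsker's inequality gives the first bound. The law of the ports does not depend on $\beta$, so the second bound is the case $\beta=0$.

For (ii), let $\Delta=\lambda^\ell-p^{2\ell}$, which is at least $\lambda^\ell/2$ for large $\ell$. Under $Q_y$, the variables $y\chi_\gamma(\Theta_\gamma-p^\ell)$ are independent, with means
$$
\frac{m^2\Delta}{1+y\chi_\gamma m^2p^\ell}\ge\frac{m^2\Delta}2 .
$$
Their second moments are at most $4\Delta$, because the density (B2) is at most $4$. Chebyshev's inequality bounds the error probability by $8/(m^4k\Delta)$. $\square$

Let $\bar Y_i$ be the average of $\chi_vY_v$ over satellite $i$. Since $k_1p^{2\ell}\le2(p^2/\lambda_1)^\ell\to0$, Lemmas 1 and 2(i) give
$$
\mathbb E\bar Y_i\ge c_0-o(1).
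\tag{B4}
$$

Define *unit $i$* to consist of $\xi_i$, the values of $Y$ on core $i$ and satellite $i$, and the observations on these two blocks and on the link between them.

**Lemma 3.** *Suppose that*
$$
(\lambda/\lambda_2)^\ell\le n^{-10},\qquad (p^2/\lambda_1)^\ell\le n^{-4}.
\tag{B5}
$$
*Then the true law of $(z,\xi,Y,J)$ is within $O(1/n)$ of a decoupled law with the following properties. The vector $z$ has law $\nu_K$, and the units are identically distributed. The vector $z$, the $n$ units and the remaining observations are mutually independent. Given the blocks, $(\xi,Y,J)$ can be sampled from the decoupled law within distance $O(1/n)$ in time polynomial in $N$.*

*Proof.* In step 1, replace $\nu_{\tilde K}$ by $\nu_K$. In step 2, replace $Q_y$ by $Q_0$ on every link between two cores. By Lemma 2(i), the second replacement costs at most $n^2(k_2\lambda^\ell)^{1/2}=O(1/n)$. After it, nothing else depends on $z$. Under $Q_0$, the two endpoints of a path and its observations are independent. This gives the stated independence.

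To sample, draw the observations on the paths between cores independently from $\pi$. For each unit, draw $\xi_i$ uniformly, and draw $Y$ on the two blocks independently by Lemma 1(iii). By Lemma 1(i), Lemma 2(i) and (B5), this makes an error $O(n^{-2})$ per unit. Place the spins $Y$ on the core and $\xi_iY$ on the satellite. Fill in each path between them from the one-dimensional Ising law given its endpoints, and apply the channel. This produces the correct conditional law of the observations of the unit. $\square$

### 4. Encoding circuits

**Lemma 4.** *Let $n$ be large. Consider a circuit of AND, NOT and copy gates with $n-1$ wires, at most one of which is constrained to equal $1$. Suppose that some input satisfies the constraint. One can compute in polynomial time couplings $|K_{ij}|\le n^3$ such that, under $\nu_K$, the bits $(1-z_nz_i)/2$ are within distance $(2/e)^n$ of a uniformly random valid evaluation. The sign $z_n$ is uniform and independent of these bits.*

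*Proof.* For the gates $c=a\wedge b$, $c=\neg a$ and $c=a$, use the respective penalties
$$
ab-2ac-2bc+3c,\qquad (a+c-1)^2,\qquad (a-c)^2 .
$$
For the constrained wire $c$, use $1-c$. The total penalty $\mathcal E$ is a nonnegative integer, and it vanishes exactly on valid evaluations.

After substituting $(1-z_nz_i)/2$ for the bits, $\mathcal E$ is a constant plus a quadratic form in $z$ with coefficients $O(n)$. Take $\nu_K\propto e^{-n\mathcal E}$. Each valid configuration has weight $1$, and the others have total weight at most $2^ne^{-n}$. The last assertion follows from flip symmetry. $\square$

## Appendix C: Proof of Theorem 1

Let $\mathcal G$ be the class of all graphs $G(K,\ell)$ for which $\nu_K(\{z^*,-z^*\})\ge1-1/n$ for some $z^*$. Put $c=c_0^2$.

### 1. The impossible phase

Let $\beta<\beta_1$, and work under the ideal law. Give the estimator $z$ and $Y$ in addition to $J$. By (B3), its overlap is $n^{-1}\sum_ia_i\xi_i+O(1/n)$, where the $a_i\in[-1,1]$ are known to it.

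By (B1), the $\xi_i$ are conditionally independent. Let $b_i$ be their conditional means. Since $\xi_i$ is uniform, $\mathbb E|b_i|$ is the distance between $Q_{+1}$ and $Q_{-1}$ for the satellite link. Lemma 2(i) gives
$$
\mathbb E|b_i|\le4(k_1\lambda^\ell)^{1/2}\le6(\lambda/\lambda_1)^{\ell/2}\longrightarrow0 .
\tag{C1}
$$
Expanding the square, $M\le\mathbb E|b_1|+O(1/n)$. This proves (a).

### 2. Recovery

Let $\beta>\beta_1$. By Lemma 2(ii), each $\xi_i$ has an estimator $\hat\xi_i$ with error probability $O((\lambda_1/\lambda)^\ell)=o(1)$.

Suppose that $\hat z$ is an estimator with $P(\hat z=\pm z)\to1$. Put $\hat\sigma_v=\hat z_i\hat\xi_i\chi_v$ on satellite $i$, and choose the other entries arbitrarily. On the event $\hat z=\pm z$,
$$
|O(s,\hat\sigma)|\ge\frac1n\sum_i\bigl(\bar Y_i-2\cdot\mathbf 1\{\hat\xi_i\ne\xi_i\}\bigr)-O(1/n).
$$
By (B4) and Jensen's inequality, $\mathbb E\,O(s,\hat\sigma)^2\ge c-o(1)$.

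Taking $\hat z=z^*$ proves (b). If $\beta>\beta_2$, put $\hat z_1=1$ and let $\hat z_i$ be the estimator of Lemma 2(ii) for the link between cores $1$ and $i$. The probability of any error is $O(n/(k_2\lambda^\ell))=O(n^{-3})$. This estimator runs in polynomial time, which proves (d).

### 3. The hard phase

Let $\beta_1<\beta<\beta_2$. We use the theorem of Valiant and Vazirani [22]: if a randomized polynomial-time algorithm finds the satisfying assignment of every uniquely satisfiable Boolean formula with probability bounded away from zero, then $\mathrm{NP}=\mathrm{RP}$.

For each large $n$, choose an admissible $\ell=O(\ln n)$ that satisfies (B5). This is possible because $\lambda<\lambda_2$ and $p^2<\lambda_1$. Then $N\le n^{C_2}$ for a constant $C_2$ depending on $\beta$. Put $\alpha=1/(8C_2)$, and suppose that a polynomial-time estimator attains $N^{-\alpha}$ on all large graphs of $\mathcal G$.

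Let $\varphi$ be a formula with a unique satisfying assignment $w$. Let $L$ be the least power of two that exceeds both the length of $\varphi$ and a large constant, and put $n=L^4$. Generate the core and satellite blocks once. Both satisfy Lemma 1 with probability at least $1/4$, and we condition on this event.

We find $w$ one bit at a time. We maintain a list of at most $L$ distinct strings of equal length, one of which is a prefix of $w$. Initially the list contains only the empty string. It is enough to show how to prune the list to at most $L/2$ strings while keeping the true prefix, since each survivor can then be extended in both ways.

Let $h_1,\dots,h_L\in\{\pm1\}^L$ be the rows of a Hadamard matrix. Assign distinct rows to the strings in the list, and let $h_*$ be the row of the true prefix. Build a circuit with $O(L^2)$ wires that reads an assignment, is constrained to satisfy $\varphi$, and outputs the row assigned to the prefix of that assignment. Append $L^3-L^2$ copies of each of its $L$ outputs, and pad with other copy gates to reach $n-1$ wires. This circuit has exactly one valid evaluation. Lemma 4 therefore gives a graph $G(K,\ell)\in\mathcal G$.

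Sample $(\xi,Y,J)$ by Lemma 3, and run the estimator on $(G,J)$ to obtain $\hat\sigma$. For $j\le L$, let $A_j\in[-1,1]$ be the average of $\hat\sigma_vX_v$ over the satellites of the appended copies of output $j$. The vector $A$ is computed without knowing $w$. Define the scores
$$
S_b=(A\cdot h_b/L)^2,\qquad b=1,\dots,L .
$$
By orthogonality, $\sum_bS_b=|A|^2/L\le1$.

The appended copies make up a fraction $1-1/L$ of the cores. On the event $z=\pm z^*$, equation (B3) thus gives $O(s,\hat\sigma)^2=S_*+O(1/L)$. This event has probability at least $1-1/n$ under the decoupled law, and the errors in Lemma 3 are $O(1/n)$. Hence, in the simulation,
$$
\mathbb ES_*\ge N^{-\alpha}-O(1/L)\ge L^{-1/2}-O(1/L)\ge3/L .
$$

Repeat the simulation $L^3$ times, and keep the strings whose average score exceeds $2/L$. Fewer than $L/2$ strings are kept. By Hoeffding's inequality, the true prefix is lost with probability at most $e^{-2L}$.

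After at most $L$ rounds the list consists of complete assignments, and we test each against $\varphi$. The procedure runs in polynomial time and finds $w$ with probability at least $\frac14(1-Le^{-2L})$. Therefore $\mathrm{NP}=\mathrm{RP}$, which proves (c). $\square$

## Appendix D: Proof of Theorem 2

Take an unconstrained circuit that maps uniform input bits to a sample within distance $1/j$ of $\nu_j$. Append equally many copies of each output, so that the copies form a fraction at least $1-1/j$ of the $n$ spins in Lemma 4, with $n\ge j$ large. Let $K$ be the resulting couplings. Since $\nu_j$ is flip-symmetric, the reference sign $z_n$ does not affect this approximation. Any fixed number of independent samples $z^a\sim\nu_K$ can therefore be coupled to samples $w^a\sim\nu_j$ so that
$$
O(z^a,z^b)-O(w^a,w^b)\longrightarrow0\quad\text{in probability}.
\tag{D1}
$$

Let $G_j=G(K,\ell)$, where $\ell$ is the largest even integer not exceeding $(\ln n)^2$. For each fixed $\beta<\beta_2$, condition (B5) holds for all large $j$.

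If two joint laws of a pair $(x,J)$ are at distance $\delta$, their conditional laws given $J$ are at mean distance at most $2\delta$. The variables $(z,\xi,Y)$ determine the spins on the satellites, and hence all overlaps up to $O(1/n)$. It thus suffices to prove (6) under the decoupled law of Lemma 3.

Under that law, the replicas $z^a$ are independent samples from $\nu_K$, and they are independent of $J$ and of the replicas $X^a$. By (B3),
$$
O(\sigma^a,\sigma^b)=\frac1n\sum_iz_i^az_i^b\,R_i^{ab}+O(1/n),
$$
where $R_i^{ab}$ is the average of $X_v^aX_v^b$ over satellite $i$. For $a\ne b$, these variables are independent and identically distributed in $i$. Their mean is
$$
q_j=\operatorname*{avg}_{v\in\text{satellite }1}\mathbb E\bigl(\mathbb E[X_v\mid J]^2\bigr).
$$
Conditioning on $z^a$ and $z^b$, we obtain
$$
\mathbb E\bigl\langle\bigl(O(\sigma^a,\sigma^b)-q_jO(z^a,z^b)\bigr)^2\bigr\rangle=O(1/n).
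$$
Together with (D1), the uniform continuity of $F$, and the independence of the $z^a$ from $J$, this proves (6).

It remains to bound $q_j$. Decoupling does not change the law of the satellite links, so (B4), (C1) and Lemma 2(ii) still apply to them. If $\beta<\beta_1$, conditioning also on $Y$ gives $q_j\le\mathbb Eb_1^2\to0$. If $\beta>\beta_1$, the Cauchy–Schwarz inequality gives
$$
q_j\ge\Bigl(\operatorname*{avg}_v\mathbb E[\hat\xi_1\chi_vX_v]\Bigr)^2\ge c_0^2-o(1).\qquad\square
$$

## Appendix E: Proof of Theorem 3

For (b), all posterior couplings $\kappa+\beta J_{uv}$ are nonnegative, as observed in [1]. By [19], the posterior can be sampled within distance $1/N$ in polynomial time. By (4), such a sample attains at least $M^2-1/N$.

For (a) we may assume $\kappa\ne0$. Call an edge $uv$ *satisfied* if $\kappa s_us_v>0$. Given $s$, form $\omega$ by opening each satisfied edge independently with probability $1-e^{-2|\kappa|}$, and leaving all other edges closed.

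We first show that $J$ can be generated from $\omega$ alone. Let $a=e^{-\beta}/(2\cosh\beta)$ be the error probability of the channel. Independently for each edge, set $J_e=-\operatorname{sign}\kappa$ with probability $1-a$ if the edge is closed, and with probability
$$
a'=\frac{a-e^{-2|\kappa|}(1-a)}{1-e^{-2|\kappa|}}
$$
if it is open. We have $a'\le a$, and $a'\ge0$ exactly when $\beta\le|\kappa|$. An unsatisfied edge is then misreported with probability $a$. A satisfied edge is misreported with probability $e^{-2|\kappa|}(1-a)+(1-e^{-2|\kappa|})a'=a$. So $J$ has the law (1).

Given $\omega$, the signal is uniform among the configurations that satisfy all open edges. By Jensen's inequality,
$$
\mathbb E\langle\sigma_u\sigma_v\rangle^2\le\mathbb E\bigl(\mathbb E[s_us_v\mid\omega]^2\bigr)=P(u\leftrightarrow v\text{ in }\omega).
$$
For $\kappa>0$, the law of $\omega$ is the ferromagnetic random-cluster measure. For $\kappa<0$, it is that measure at coupling $|\kappa|$, conditioned on the decreasing event that $\omega$ is bipartite. By the FKG inequality, this conditioning lowers connection probabilities, as in [23]. If $u$ and $v$ are at distance at least $r$, the last probability is therefore at most $m_r(u)$. Here $m_r(u)$ is the magnetization at $u$ in the ferromagnet with all spins at distance at least $r$ from $u$ fixed to $+1$.

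We bound $m_r(u)$ by a standard tree comparison [24, 25]. By Weitz's theorem, the marginal at $u$ equals the root marginal on the tree of self-avoiding walks from $u$. On this tree, copies of fixed spins are fixed, and leaves that close cycles are fixed to values that do not depend on the boundary condition. The plus and minus boundary conditions differ only at depth at least $r$.

The function $\psi(x)=\operatorname{atanh}(p\tanh x)$ is odd, and its derivative decreases in $|x|$. Hence $\psi(x+y)-\psi(x-y)\le2\psi(y)$ for $y\ge0$, and the same holds for $\tanh$. At each free vertex of the tree, half the difference between the two effective fields is thus at most the sum of $\psi$ applied to the corresponding half-differences at its children. By flip symmetry, $m_r(u)$ is half the difference between the two root magnetizations. It follows that
$$
m_r(u)\le\delta_r:=\tanh\bigl(d\operatorname{atanh}(p\,f^{r-1}(1))\bigr),
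$$
where $f(x)=\tanh((d-1)\operatorname{atanh}(px))$. If $(d-1)p\le1$, then $f(x)<x$ on $(0,1]$, so $\delta_r\to0$.

At most $d^r$ vertices lie at distance less than $r$ from $u$. Therefore
$$
\mathbb E\langle O(\sigma^1,\sigma^2)^2\rangle=\frac1{N^2}\sum_{u,v}\mathbb E\langle\sigma_u\sigma_v\rangle^2\le\frac{d^r}{N}+\delta_r .
$$
Let $N\to\infty$ and then $r\to\infty$, and apply (4). $\square$
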